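# On the One-Item Threshold in Two-Stage Stochastic Knapsack Problems with Independent Similar Items

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the two-stage stochastic knapsack problem in which items may be added after an underload and must be removed, at a penalty, after an overload. The first stage may contain a probability constraint. We ask how much reward has to be given up to solve this problem in polynomial time when the weights are independent and similar, i.e. lie in an interval $[a,b]$ with $b/a$ bounded by a constant. Their distributions may be arbitrary finite ones or truncated normal ones. Let $r_{\max}$ be the largest reward per weight unit, so that no item earns more than $r_{\max}b$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose first-stage decision is within $(1+\varepsilon)r_{\max}b$ of the optimum. Neither the capacity nor the prescribed probability is relaxed, and the penalty is arbitrary. We also show that an error of $(1-\varepsilon)r_{\max}b$ is NP-hard to achieve for finite distributions, even if $b/a$ is close to one.

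## 1 Introduction

In many applications of the knapsack problem, items have to be accepted before their weights are known. The accepted items may then exceed the capacity, and a model has to say how such an overload is handled.

One possibility is to bound the probability of an overload, which gives the *chance constrained knapsack problem* ([8],[11]). It has an approximation scheme for normal weights [10]. The schemes for general independent weights relax both the capacity and the probability ([1],[15]). For several classes of distributions, De [4] keeps the capacity exact but still relaxes the probability. A second possibility is to pay a penalty proportional to the excess weight [7]. For this *simple recourse problem* with normal weights, Rossi et al. [16] reach a prescribed absolute error by mixed-integer programming.

In the *two-stage* model of Kosuch and Lisser [13], the first decision is corrected by adding or removing whole items, and a probability constraint may be imposed as well. The second stage is then itself a knapsack problem. With correlated scenarios, two-stage knapsack problems admit no constant-factor approximation unless P = NP [12]. Kosuch and Lisser pay particular attention to *similar items*. If no item can be $k\ge2$ times as heavy as another, their bounds charge at most $k-1$ times the smallest weight for the capacity wasted in the second stage. They search for the best resulting lower bound by branch-and-bound and observe small gaps on random instances. The method has no polynomial bound on its running time and no a priori guarantee on the final gap.

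This raises the question of whether similarity limits the loss for the problem as a whole. Think of a carrier that accepts thousands of comparable shipments and has promised never to exceed a certain overload probability. How many shipments' worth of reward does it lose by planning in polynomial time? One might expect the answer to grow with the ratio $k$, with the penalty, or with the fluctuation of the total weight.

Our first aim is to show that, for independent weights and every fixed $k$, a loss of $1+\varepsilon$ items suffices. Here an item is valued at the largest reward per weight unit times the largest weight. Our second aim is to show that a loss of $1-\varepsilon$ items cannot be guaranteed unless P = NP. To our knowledge, no guarantee of this kind was known for general distributions of similar weights, even for the single-stage chance constrained problem.

The algorithm is a dynamic program over a few statistics of the total weight. This principle is well established, both for moments ([3],[4]) and for Fourier coefficients [14]. We also use exponential tilting [2], a covariance identity familiar from Stein's method [9], and the fact that the characteristic function of a sum is large only near a few frequencies ([5],[6]). The main new step is to delete items of total mean weight at most about $b$ from an optimal solution of a relaxation. A single well-chosen deletion pays both for the indivisibility of the items and for the errors of the dynamic program, however rare an overload is.

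Section 2 states the problem and the results. Sections 3 and 4 treat the upper and the lower bound, with the deletion constructed in subsection 4.4. The algorithm is given in section 5 and the hardness proof in section 6.

## 2 Mathematical formulation and main results

There are $n$ items and a capacity $c>0$. The weights $\chi_i$ are independent and have means $\mu_i$. Item $i$ earns $r_i$ per weight unit if it is chosen in the first stage and $\bar r_i$ if it is added in the second. Removal costs $d$ per weight unit. We assume $0\le \bar r_i\le r_i\le d$ and put $r_{\max}=\max_i r_i$. We write $\chi(S)=\sum_{i\in S}\chi_i$, and likewise for other vectors.

**The Two-Stage Stochastic Knapsack Problem ($TSKP$)**

$$
OPT=\max_{S}\ F(S),\qquad F(S)=\sum_{i\in S}r_i\mu_i+\mathbb E[\mathcal Q(S,\chi)],
$$

$$
\text{s.t.}\quad \mathbb P\{\chi(S)\le c\}\ge p, \tag{1}
$$

where

$$
\mathcal Q(S,\chi)=
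\begin{cases}
\max\{\sum_{i\in R}\bar r_i\chi_i : R\cap S=\emptyset,\ \chi(S\cup R)\le c\}&\text{if }\chi(S)\le c,\\
-d\,\min\{\chi(R): R\subseteq S,\ \chi(S\setminus R)\le c\}&\text{if }\chi(S)>c.
\end{cases}
$$

As in [13], either $p\in(1/2,1]$ or constraint (1) is absent. We call the items *$k$-similar* if all weights lie in an interval $[a,b]$ with $0<a\le b\le ka$.

All data are rational. Each distribution is either a list of finitely many values and probabilities, or a normal distribution truncated at a polynomially bounded number of standard deviations from its centre.

**Theorem 2.1.** *Fix $k\ge1$ and $\varepsilon>0$. For the $TSKP$ with independent $k$-similar items, with or without constraint (1), a deterministic polynomial-time algorithm computes a feasible set $S$ and a number $LB(S)$ such that*

$$
LB(S)\le F(S)\le OPT\le LB(S)+(1+\varepsilon)\,r_{\max}b .
$$

The penalty $d$ and the probability $p$ are part of the input. Thus $d/r_{\max}$ may be exponentially large and $1-p$ exponentially small.

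**Theorem 2.2.** *Fix $k>1$ and $\varepsilon\in(0,1)$. For independent $k$-similar items with finite distributions, it is NP-hard to find a feasible $S$ with $F(S)\ge OPT-(1-\varepsilon)r_{\max}b$. This holds without constraint (1), and also with it for any fixed rational $p\in(1/2,1)$.*

### 2.1 Conventions and properties

In sections 3 to 5 we may take $k$ and $1/\varepsilon$ to be integers. We scale the weights so that $b=1$ and $a=1/k$. If $c<a$, no item fits and the empty set is optimal, so we assume $c\ge a$. Put

$$
\beta=\frac{\varepsilon a}{5},\qquad \delta=\frac{\beta a}{20},\qquad \tau=\frac{\delta}{2n}.
$$

Unless stated otherwise, $x\lesssim y$ means $x\le Cy$ for a constant $C$ depending only on $k$ and $\varepsilon$.

**Property 1:** Our notion of similarity covers that of [13]. Suppose $n\ge2$, the weights are positive, and $\mathbb P\{\chi_i\ge k\chi_j\}=0$ for all $i\ne j$. Independence gives $\operatorname{ess\,sup}\chi_i\le k\operatorname{ess\,inf}\chi_j$ for $i\neq j$, so the items are $k^2$-similar.

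**Property 2:** In polynomial time one can compute rational distributions of independent variables $W_i\in\tau\mathbb Z\cap[a,1]$ that can be coupled with the weights so that

$$
\chi(S)\le W(S)\le\chi(S)+\delta\quad\text{for all }S. \tag{2}
$$

For a finite distribution, round up. For a normal distribution truncated at $z$ standard deviations, with distribution function $\Phi_i$, choose $\mathbb P\{W_i\le x\}\in[\Phi_i(x-\tau),\Phi_i(x)]$ at every grid point $x$. Take the value $1$, or else $0$, if it is available. Otherwise the interval has length at least $\tau e^{-z^2/2}$, so polynomially many bits suffice. The quantile coupling gives $\chi_i\le W_i\le\chi_i+2\tau$.

The distribution of any $W(S)$ can be computed exactly in polynomial time by convolution.

**Property 3:** If $Y$ is a sum of independent variables in $[0,1]$ and has variance $\sigma^2$, then every interval $J$ satisfies

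$$
\mathbb P\{Y\in J\}\lesssim\frac{1+|J|}{1+\sigma}. \tag{3}
$$

Indeed, by the Berry–Esseen theorem the distribution function of $Y$ is uniformly within $O(1/\sigma)$ of the normal one with the same mean and variance.

## 3 An upper bound on the optimal value

Number the items so that $\bar r_1\ge\dots\ge\bar r_n$, and let $H_t=\{i:\bar r_i>t\}$. Define

$$
U(S)=\sum_{i\in S}r_i\mu_i+\sum_{i\notin S}\bar r_i\mu_i-\int_0^d\mathbb E\,[\chi(S\cup H_t)-c]^+\,dt .
$$

This is the value of $S$ if items can be split in the second stage.

**Proposition 3.1.** *For every set $S$,*

$$
U(S)-\int_0^d\mathbb P\{\chi(S\cup H_t)>c\}\,dt\ \le\ F(S)\ \le\ U(S).
$$

*Proof.* Fix the weights. Since $\sum_{i\notin S}\bar r_i\chi_i=\int_0^d\chi(H_t\setminus S)\,dt$, the second-stage part of $U(S)$ is the expectation of

$$
\int_0^d\Big(\chi(H_t\setminus S)-[\chi(S\cup H_t)-c]^+\Big)dt .
$$

In an overload this equals $-d(\chi(S)-c)$, which is at least $\mathcal Q(S,\chi)$. Removing whole items until the rest fits costs at most $d$ more, and $\chi(S\cup H_t)>c$ holds for all $t$.

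In an underload it equals $\int_0^d\min\{\chi(H_t\setminus S),\,c-\chi(S)\}\,dt$. This is the value of the greedy fractional solution, which is at least $\mathcal Q(S,\chi)$. If that solution splits an item $j$, omitting $j$ loses at most $\bar r_j$, and $\chi(S\cup H_t)>c$ holds for all $t<\bar r_j$.

Taking expectations gives both inequalities. □

## 4 Lower bounds on the optimal value

We first define a computable lower bound and show that it is close to $\max U$ after a small deletion from a maximizer of $U$. We then choose the deletion so that the remaining set can be replaced by any set with nearly the same statistics.

### 4.1 A computable lower bound

Let $\omega$ be $0$ on $(-\infty,c-\delta]$, $1$ on $[c,\infty)$, and linear in between. Put $\psi(x)=[x-c]^++\omega(x)$ and

$$
LB(S)=\sum_{i\in S}r_i\mathbb EW_i+\sum_{i\notin S}\bar r_i\mathbb EW_i-\delta r_{\max}-\int_0^d\mathbb E\,\psi(W(S\cup H_t))\,dt .
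$$

By (2) and Proposition 3.1, $LB(S)\le F(S)$. For a set $A$ we write

$$
\Gamma(A)=\mathbb P\{W(A)>c+2\delta\}\le\mathbb P\{\chi(A)>c+\delta\}. \tag{4}
$$

**Proposition 4.1.** *Let $A$ maximize $U$ among the feasible sets. Let $D\subseteq A$ satisfy $\mu(D)\le1+2\beta$, with $D\ne\emptyset$ unless $A=\emptyset$, and put $T=A\setminus D$. Then*

$$
LB(T)\ge OPT-(1+3\beta)r_{\max}\qquad\text{and}\qquad(d-\bar r_1)\Gamma(A)\le 2r_{\max}/\delta .
$$

*Proof.* Let $\pi_t=\mathbb P\{\chi(T\cup H_t)>c-2\delta\}$ and $\rho=\int_0^d\pi_t\,dt$. We have $\psi(x+\delta)\le[x-c]^++(1+\delta)\mathbb 1\{x>c-2\delta\}$, so

$$
LB(T)\ge U(T)-(1+\delta)\rho-\delta r_{\max}. \tag{5}
$$

If $A=\emptyset$, then $\rho\le\bar r_1$ and $\Gamma(A)=0$, and both assertions follow from $U(A)\ge OPT$. Otherwise write

$$
U(T)-U(A)=-\sum_{i\in D}(r_i-\bar r_i)\mu_i+\int_0^de_t\,dt, \tag{6}
$$

where $e_t=\mathbb E[\chi(A\cup H_t)-c]^+-\mathbb E[\chi(T\cup H_t)-c]^+\ge0$. The left side is nonpositive because $T$ is feasible.

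The weight $\chi(D\setminus H_t)$ is independent of $\chi(T\cup H_t)$, so $e_t\ge(\mu(D\setminus H_t)-2\delta)\pi_t$. Moreover, $\sum_{i\in D}\bar r_i\mu_i\ge\int_0^d\mu(D\cap H_t)\pi_t\,dt$. It follows that

$$
0\ge U(T)-U(A)\ge-r_{\max}\mu(D)+(\mu(D)-2\delta)\rho . \tag{7}
$$

As $\mu(D)\ge a$, this gives $\rho\le(1+4\delta/a)r_{\max}$. By (5) and (7),

$$
U(A)-LB(T)\le r_{\max}(\mu(D)+\delta)+(1+3\delta-\mu(D))\rho .
$$

If $\mu(D)\ge1+3\delta$, the right side is at most $(1+2\beta+\delta)r_{\max}$. Otherwise it is at most $((1+3\delta)(1+4\delta/a)+\delta)r_{\max}$. Both are at most $(1+3\beta)r_{\max}$.

For $t\ge\bar r_1$, the set $H_t$ is empty, and (4) together with $\chi(D)\ge\delta$ gives $e_t\ge\delta\Gamma(A)$. The second assertion now follows from (6). □

### 4.2 Signatures of first-stage decisions

For $\theta\ge0$, let $\mathbb P_\theta$ be the product measure in which the probability of each value $w$ of $W_i$ is multiplied by $e^{\theta w}$ and renormalized. Put

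$$
\Lambda_S(\theta)=\log\mathbb E e^{\theta W(S)},\qquad \sigma_S(\theta)^2=\operatorname{Var}_\theta W(S).
$$

We omit the argument $\theta$ when it is clear. If $f$ depends only on the weights in $S$, then

$$
\mathbb Ef=e^{\Lambda_S}\,\mathbb E_\theta[e^{-\theta W(S)}f]. \tag{8}
$$

A *probe* consists of a tilt $\theta$ and a list of frequencies. The *signature* of $S$ consists of $\sum_{i\in S}\max W_i$ and, for each of the tilts $\vartheta\in\{0,\theta\}$, the following numbers:

- $\Lambda_S(\vartheta)$ and the first four cumulants of $W(S)$ under $\mathbb P_\vartheta$;
- $\mathbb E_\vartheta e^{\mathrm itW(S)}$ and $\sum_{j\in S}(1-|\mathbb E_\vartheta e^{\mathrm itW_j}|^2)$ for each listed frequency $t$.

Each entry is either a sum over $S$ or a product over $S$ of numbers of modulus at most one. Two sets are *$\gamma$-close* if corresponding entries differ by at most $\gamma$. Define

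$$
\operatorname{dist}_\theta(S,T)=\sup_x\big|\mathbb E_\theta[W(S)-x]^+-\mathbb E_\theta[W(T)-x]^+\big|.
$$

Suppose $g$ is Lipschitz, vanishes near $-\infty$, and $g'$ has total variation $V$. Then $g(x)=\int[x-y]^+dg'(y)$, and hence

$$
|\mathbb E_\theta g(W(S))-\mathbb E_\theta g(W(T))|\le V\operatorname{dist}_\theta(S,T). \tag{9}
$$

For $g=\psi$ we have $V\le2/\delta$.

**Lemma 4.2.** *For every $\eta>0$ there is an integer $M$ such that the following holds with $\gamma=1/(Mn^2)$.*

*(i) There is a list of at most $M$ frequencies in $[0,M]$, depending only on $\eta$, for which any two $\gamma$-close sets satisfy $\operatorname{dist}_0(S,T)\le\eta$.*

*(ii) For every $T$ and $\theta$ there is a list of at most $M$ frequencies in $[0,M]$ for which every set $S$ that is $\gamma$-close to $T$ satisfies $\operatorname{dist}_\theta(S,T)\le\eta/(1+\sigma_T(\theta))$.*

*Proof.* We work under $\mathbb P_\theta$, with $\theta=0$ for (i), and write $\sigma=\sigma_T$. Implied constants are absolute, and $M$ is chosen last.

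Let $\varphi_S,\varphi_T$ be the characteristic functions of the centred sums. At a listed frequency $t$ they differ by at most $(1+t)\gamma$. The identity $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}\mathbb Ee^{\mathrm itX})t^{-2}dt$ gives

$$
\operatorname{dist}_\theta(S,T)\le\gamma+\int_0^\infty|\varphi_S(t)-\varphi_T(t)|\,t^{-2}dt . \tag{10}
$$

Let $\Delta_j$ be the difference of two independent copies of $W_j$, and define $N_S\ge0$ by

$$
N_S(t)^2=\sum_{j\in S}\big(1-|\mathbb E_\theta e^{\mathrm itW_j}|^2\big)=2\sum_{j\in S}\mathbb E_\theta\sin^2(t\Delta_j/2).
$$

The function $N_S$ is even, and it is subadditive by Minkowski's inequality. Furthermore,

$$
|\varphi_S|\le e^{-N_S^2/2},\qquad N_S(t)\le\sigma_S|t|,\qquad N_S(t)\ge\sigma_S|t|/2\ \text{ for }|t|\le1 .
$$

If $u$ minimizes $N_S$ on a closed unit interval $J$, then $2N_S(t)\ge N_S(t-u)\ge\sigma_S|t-u|/2$ on $J$. Hence

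$$
\int_Je^{-N_S(t)^2/4}dt\lesssim\frac1{1+\sigma}. \tag{11}
$$

The same statements hold for $T$. The range $t>K$ therefore contributes $O(1/(K(1+\sigma)))$ to (10). We fix a large integer $K$, and then a large constant $\sigma_0$, both depending on $\eta$.

*Small variance.* Let $\sigma\le\sigma_0$. Then $\varphi_S-\varphi_T$ is $(2\sigma_0+1)$-Lipschitz and is bounded in modulus by $(\sigma_0^2+1)t^2$. Listing a sufficiently fine fixed grid of $[0,K]$ makes the integral over $[0,K]$ as small as we wish. This proves (i) and (ii) in this case.

*Large variance, low frequencies.* Let $\sigma>\sigma_0$, so that $0.9\sigma\le\sigma_S\le1.1\sigma$. On $[0,1]$, the characteristic function of a centred weight is within $1/8$ of $1$, and its first five derivatives are $O(\operatorname{Var}_\theta W_j)$. The fifth derivative of its logarithm is thus $O(\operatorname{Var}_\theta W_j)$ as well. Taylor's formula and $|e^z-e^{z'}|\le|z-z'|\max\{|e^z|,|e^{z'}|\}$ give

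$$
|\varphi_S(t)-\varphi_T(t)|\lesssim(\gamma t^2+\sigma^2t^5)e^{-\sigma^2t^2/10}\qquad(0\le t\le1).
$$

So $[0,1]$ contributes $O(\gamma+\sigma^{-2})$ to (10). By (11), $[1,\infty)$ contributes $O(1/\sigma)$. For large $\sigma_0$ this proves (i).

*Large variance, high frequencies.* For (ii), split $[1,K]$ into unit intervals $J$, and fix $R\ge5$ and $\lambda\le1/5$. Let $u$ minimize $N_T$ on $J$, and put

$$
s=\max\{N_T(u),R\}/\sigma,\qquad J_0=\{t\in J:|t-u|\le8s\}.
$$

List the points of $(u+\lambda s\mathbb Z)\cap J_0$. There are at most $16/\lambda+1$ of them, and $|N_S-N_T|\le1$ at each. On $J\setminus J_0$, subadditivity gives $N_S,N_T\ge3.6\sigma s-\sigma s-1\ge R$. On $J_0$ there are two possibilities.

If $N_T(u)\ge R$, then $N_T\ge R$, and comparison with the nearest listed point gives $N_S\ge(1-1.1\lambda)N_T(u)-1\ge R/2$.

If $N_T(u)<R$, then $|J_0|\le16R/\sigma$. Since $\varphi_S-\varphi_T$ is $2.1\sigma$-Lipschitz, its modulus on $J_0$ is at most $2.1\lambda R+(1+K)\gamma$.

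In both cases (11) yields

$$
\int_J|\varphi_S-\varphi_T|\,dt\lesssim\frac{e^{-R^2/16}+\lambda R^2+KR\gamma}{\sigma}.
$$

Choose $R$ large, then $\lambda$ small, then $M$ large. Summing over $J$ in (10), and using $\gamma(1+\sigma)\le2/M$, proves (ii). □

### 4.3 Lower bound on the probability of a short interval

Deleting an item may not reduce the overload probability if the total weight has no mass just above $c$. The next lemma limits the length of such holes in the distribution.

**Lemma 4.3.** *Let $Y=\sum_iY_i$ have variance $\sigma^2$, where the $Y_i\in[0,1]$ are independent. Let $\ell\ge a/2$. Suppose that for each $i$ there is a closed interval $I_i$ of positive probability with*

$$
\max I_i-\ell\le Y_i\le\min I_i+\ell\ \text{ a.s.},\qquad \mathbb P\{Y_i<\min I_i\}\le\delta^{-2}\,\mathbb P\{Y_i\in I_i\}.
$$

*Let $J=[x,x+\ell+\delta]$. If $\mathbb P\{Y\ge\min J\}\ge\kappa$ and $\mathbb P\{Y\le\max J\}\ge\kappa$ for some $\kappa>0$, then $\mathbb P\{Y\in J\}\gtrsim1/(1+\sigma)$, with a constant that also depends on $\kappa$.*

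*Proof.* Put $q=\mathbb P\{Y\in J\}$. We may assume $q<\kappa/2$, so that $Y$ has mass at least $\kappa/2$ on each side of $J$. Let $g$ be $0$ up to $x$, $1$ from $x+\delta$ on, and linear in between. With an independent copy $Y'=\sum_iY_i'$,

$$
\operatorname{Cov}(Y,g(Y))=\mathbb E\big[[Y-Y']^+(g(Y)-g(Y'))\big]\ge\frac\kappa2\,\mathbb E\big[(Y-x)\mathbb 1\{Y>\max J\}\big]\gtrsim1+\sigma .
$$

For large $\sigma$, the last step uses (3) on an interval starting at $x$ whose length is a small multiple of $\kappa\sigma$.

With $\Delta_i=Y_i-Y_i'$ we also have

$$
\operatorname{Cov}(Y,g(Y))=\sum_i\mathbb E\big[[\Delta_i]^+(g(Y)-g(Y-\Delta_i))\big].
$$

The $i$-th integrand vanishes unless $Y>x$ and $Y-\Delta_i<x+\delta$. If $Y\in J$, it is at most $([\Delta_i]^+)^2/\delta$.

Suppose it is nonzero and $Y\notin J$. Then it is at most $1$, and $\Delta_i>\ell$. Let $Z_i$ be an independent sample of $Y_i$ conditioned on $I_i$. The number $Y-Y_i+Z_i$ is at least $Y-\ell$ and at most $Y-\Delta_i+\ell$, so it lies in $J$. This number is independent of $\Delta_i$, and it is distributed as $Y$ given $Y_i\in I_i$.

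Together these observations give $\operatorname{Cov}(Y,g(Y))\le\mathbb E[V\mathbb 1\{Y\in J\}]$, where $V=\sum_iv_i(Y_i)$ and

$$
v_i(w)=\frac{\mathbb E([w-Y_i']^+)^2}{\delta}+\frac{\mathbb P\{\Delta_i>\ell\}}{\mathbb P\{Y_i\in I_i\}}\,\mathbb 1\{w\in I_i\}.
$$

Since $\Delta_i>\ell$ forces $Y_i'<\min I_i$, we have $0\le v_i\lesssim1$. Since $\mathbb E([\Delta_i]^+)^2=\operatorname{Var}Y_i$, we have $\mathbb EV\lesssim\sigma^2$, and therefore $\operatorname{Var}V\lesssim\sigma^2$. The Cauchy–Schwarz inequality gives

$$
1+\sigma\lesssim\sigma^2q+\sigma\sqrt q,
$$

which implies the assertion. □

### 4.4 Choosing the items to delete

Let $\pi_{\min}$ be the smallest positive probability in the distributions of the $W_i$, and put $\theta_{\max}=\tau^{-1}\log(4n/\pi_{\min})$. This number is polynomially bounded. Under $\mathbb P_{\theta_{\max}}$, all $W_i$ take their largest values simultaneously with probability at least $3/4$.

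**Proposition 4.4.** *For every $\eta\in(0,1)$ there is an integer $M=M(k,\varepsilon,\eta)$ with the following property. For every set $A$ there are*

- *a set $D\subseteq A$ with $\mu(D)\le1+2\beta$, nonempty unless $A=\emptyset$, and*
- *a probe with tilt in $[0,\theta_{\max}]$ and at most $M$ frequencies in $[0,M]$,*

*such that every set $S$ that is $1/(Mn^2)$-close to $T=A\setminus D$ satisfies*

$$
\mathbb E\psi(W(S))\le\mathbb E\psi(W(T))+\eta\,\Gamma(A), \tag{12}
$$

$$
\mathbb P\{W(S)>c\}\le\Gamma(A)\quad\text{if }\Gamma(A)\le1/2. \tag{13}
$$

*Proof.* Write $X=W(A)$, $\Gamma=\Gamma(A)$ and $y=c+3\delta$.

**Easy cases.** Call $T$ *safe* if $W(T)\le c-2\delta$ almost surely. For large $M$, the first entry of the signature then gives $W(S)\le c-\delta$ almost surely, so (12) and (13) hold. This settles $A=\emptyset$. It also settles $\mathbb P\{X>y\}=0$, where we delete any one item.

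If $\Gamma>1/2$, we delete any one item and obtain (12) from Lemma 4.2(i) and (9).

We may thus assume $0<\mathbb P\{X>y\}\le\Gamma\le1/2$. By continuity there is a $\theta\in[0,\theta_{\max}]$ with

$$
\mathbb P_\theta\{X>y\}=1/2 .
$$

**The candidates for $D$.** Each weight satisfies $\mathbb P\{W_i\ge\mathbb EW_i-\delta\}\ge\delta$. By the pigeonhole principle there is an $m_i\in[a,1]$ with $m_i\ge\mathbb EW_i-\delta$ such that $I_i=[m_i,m_i+\delta]$ has probability at least $\delta^2$. Consequently, for all $\vartheta,s\ge0$,

$$
\mathbb P_\vartheta\{W_i<m_i-s\}\le\delta^{-2}e^{-\vartheta s}\,\mathbb P_\vartheta\{W_i\in I_i\},\qquad \mathbb Ee^{\vartheta W_i}\ge\delta^2e^{\vartheta m_i}. \tag{14}
$$

Sort $A$ by increasing $m_i$, and let $L$ be the longest initial segment with $m(L)\le1+\beta$. Then $1\le|L|\le2k$ and $\mu(L)\le m(L)+2k\delta\le1+2\beta$. If $L=A$, we take $D=A$, and $T$ is safe. Otherwise put

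$$
B=A\setminus L,\qquad h=\max\Big\{m(L),\ \max_{i\in B}m_i\Big\},\qquad \ell=h-\beta .
$$

Choose $D_0$ to be either $L$ or a single item of $B$, so that $m(D_0)=h$. For $i\in B$, the maximality of $L$ and the inequality $a\ge\beta+\delta$ give

$$
1-m_i\le m(L)-\beta\le\ell,\qquad m_i+\delta-a\le\ell . \tag{15}
$$

By (14) and (15), Lemma 4.3 applies with this $\ell$ to every subset of $B$, under every $\mathbb P_\vartheta$.

Write $Y=W(B)$ and $Z=W(L)$, so that $X=Y+Z$. We will take $D=L$ or $D=D_0$. In both cases $\mu(D)\le1+2\beta$ and $1+\sigma_A\lesssim1+\sigma_T$. We distinguish whether $\theta$ is above or below a large constant $\theta_1=\theta_1(k,\varepsilon,\eta)\ge1$.

**Claim 4.5.** *If $\theta\ge\theta_1$, there are $D\in\{L,D_0\}$ and $\vartheta\in[\theta,\theta_{\max}]$ such that $T$ is safe or*

$$
\Gamma\gtrsim\frac{e^{\Lambda_T(\vartheta)-\vartheta(c-\beta/2)}}{1+\sigma_T(\vartheta)}. \tag{16}
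$$

*The implied constant does not depend on $\theta_1$.*

*Proof of the claim:* By (14), for large $\theta_1$ we have $\mathbb P_\theta\{Z<m(L)-\delta\}\le1/4$, and $\mathbb P_\theta\{W_i<m_i-\delta\}\le1/2$ for all $i\in A$. Put $y_1=y-m(L)+\delta$. Let $\kappa=\kappa(k,\varepsilon)\le1/4$ be the constant fixed in Case 2 below.

*Case 1: $\mathbb P_\theta\{Y>y_1\}\ge\kappa$.* Take $D=D_0$ and $\vartheta=\theta$. We have $\mathbb P_\theta\{X\le y,\ Z\ge m(L)-\delta\}\ge1/4$. So with probability at least $1/8$, $Z$ takes a value $z\ge m(L)-\delta$ for which $\mathbb P_\theta\{Y\le y-z\}\ge1/8$. For such a $z$ we also have $\mathbb P_\theta\{Y\ge y-z\}\ge\kappa$.

Applying Lemma 4.3 to $Y$ and averaging over $z$ gives

$$
\mathbb P_\theta\{y\le X\le c+h-\beta+4\delta\}\gtrsim1/(1+\sigma_A).
$$

By (14), $e^{\Lambda_A}\gtrsim e^{\Lambda_T+\theta h}$. Now (8) yields (16).

*Case 2: $\mathbb P_\theta\{Y>y_1\}<\kappa$.* Take $D=L$, so that $T=B$. If $Y\le y_1$ almost surely, then $T$ is safe. Assume that this is not so.

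Since $\mathbb P_\theta\{Y>y-|L|\}\ge1/2$, an interval of length at most $2k$ carries at least a quarter of the mass of $Y$. By (3), $\sigma_B(\theta)\lesssim1$, with a constant independent of $\kappa$.

The numbers $q_i=\mathbb P_\theta\{W_i<m_i-2\delta\}\le1/2$ satisfy $\operatorname{Var}_\theta W_i\ge\delta^2q_i/2$, so $\sum_{i\in B}q_i\lesssim1$. Hence the event

$$
E=\{W_i\ge m_i-2\delta\text{ for all }i\in B\}
$$

has probability $\mathbb P_\theta(E)\ge e^{-2\sum q_i}\ge\kappa_0$, for some $\kappa_0=\kappa_0(k,\varepsilon)>0$. We fix $\kappa=\kappa_0/4$.

The conditional probability $\mathbb P_\vartheta\{Y>y_1\mid E\}$ is below $1/4$ at $\vartheta=\theta$ and at least $3/4$ at $\vartheta=\theta_{\max}$. Choose $\vartheta$ in between so that it equals $1/2$. Upper tail probabilities increase with the tilt. Therefore $\mathbb P_\vartheta(E)\ge\kappa_0$, and each of the conditions defining $E$ still has probability at least $1/2$. In particular, $\operatorname{Var}_\vartheta(Y\mid E)\le2\sigma_B(\vartheta)^2$.

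Given $E$, the weights in $B$ are independent. By (15), each ranges over an interval of length at most $\ell'=m(L)-\beta+2\delta$. Apply Lemma 4.3 to these conditioned weights with $\ell'$ in place of $\ell$, taking as $I_i$ the single smallest possible value. We obtain

$$
\mathbb P_\vartheta\{y_1\le Y\le c-\beta+7\delta\}\gtrsim1/(1+\sigma_B(\vartheta)).
$$

Finally,

$$
\Gamma\ge\mathbb P\{Z\ge m(L)\}\,\mathbb P\{Y\ge y_1\}\ge\delta^{4k}\,\mathbb P\{Y\ge y_1\}.
$$

Since $7\delta\le\beta/2$, (8) yields (16). q.e.d.

Suppose that $\theta\ge\theta_1$ and that $T$ is not safe. We use a probe with tilt $\vartheta$. Split $[c-\delta,\infty)$ into unit intervals and apply (8) and (3). For $S$ close to $T$ this gives

$$
\mathbb E\psi(W(S))\lesssim\frac{e^{\Lambda_S(\vartheta)-\vartheta(c-\delta)}}{1+\sigma_S(\vartheta)}\sum_{j\ge0}(j+2)e^{-\vartheta j}\lesssim e^{-\theta_1(\beta/2-\delta)}\,\Gamma .
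$$

Fix $\theta_1$ so large that $\mathbb E\psi(W(S))\le\eta\Gamma$. As $\psi\ge1$ on $[c,\infty)$, both (12) and (13) follow.

It remains to treat $\theta<\theta_1$. From now on, constants may also depend on $\theta_1$.

**Claim 4.6.** *There is a $D\in\{L,D_0\}$ for which the event $G=\{X>c+2\delta,\ W(T)\le c-\delta\}$ satisfies $\mathbb P_\theta(G)\gtrsim1/(1+\sigma_T)$.*

*Proof of the claim:* If $\mathbb P_\theta\{Y>c-\delta\}\le1/4$, then $D=L$ gives $\mathbb P_\theta(G)\ge1/4$.

Otherwise take $D=D_0$. With probability at least $1/4$, the variable $W(L\setminus D_0)$ takes a value $z$ for which $\mathbb P_\theta\{X\le y\mid z\}\ge1/4$. We condition on such a value, which does not affect $Y$ or $W(D_0)$.

Since $X\le y$ implies $W(T)\le c-\delta$, the latter event has conditional probability at least $1/4$. Since $Y>c-\delta$ implies $X>y$, so does the event $X>y$. If $W(T)>c-\delta$ has conditional probability at most $1/8$, then $G$ has conditional probability at least $1/8$.

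If not, Lemma 4.3 applied to $W(T)-z=W(B\setminus D_0)$ gives

$$
\mathbb P_\theta\{c-2\delta-\ell\le W(T)\le c-\delta\mid z\}\gtrsim1/(1+\sigma_T).
$$

Independently of this event, $W(D_0)\ge h$ with probability at least $\delta^{4k}$. When both occur, $X\ge c-2\delta+\beta>c+2\delta$, so $G$ occurs. q.e.d.

On $G$ we have $X\le c+2k$. Since $\Lambda_A\ge\Lambda_T$ and $\theta<\theta_1$, (8) gives

$$
\mathbb P(G)\gtrsim\frac{e^{\Lambda_T-\theta c}}{1+\sigma_T}.
$$

Let $f\in\{\omega,\psi\}$ and $g(x)=e^{-\theta(x-c)}f(x)$. The total variation of $g'$ is bounded uniformly for $0\le\theta\le\theta_1$, and $0\le g\lesssim n$ on $[0,n]$. Use the probe of Lemma 4.2(ii) with a parameter $\eta'$. By (8) and (9),

$$
\mathbb Ef(W(S))-\mathbb Ef(W(T))\lesssim e^{\Lambda_T-\theta c}\Big(\frac{\eta'}{1+\sigma_T}+\frac1{Mn}\Big).
$$

As $\sigma_T\le\sqrt n$, the left side is at most $\eta\,\mathbb P(G)$ for small $\eta'$ and large $M$.

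For $f=\psi$ this is enough for (12), because $\mathbb P(G)\le\Gamma$. For $f=\omega$ we get

$$
\mathbb P\{W(S)>c\}\le\mathbb P\{W(T)>c-\delta\}+\mathbb P(G)=\Gamma,
$$

where the equality holds because $W(T)>c-\delta$ implies $X>c+2\delta$. This is (13). □

## 5 Dynamic programming algorithm

Put $\eta=\beta\delta/2$. Take $M$ large enough for both Lemma 4.2(i) and Proposition 4.4, and let $\gamma=1/(Mn^2)$. We consider probes in $[0,\theta_{\max}]\times[0,M]^{2M}$.

Every signature entry has partial derivatives of size $O(n)$ with respect to the coordinates of the probe. Hence there is a grid of polynomially many probes such that any probe can be replaced by a grid probe while changing each entry by at most $\gamma/4$.

For a grid probe, the *rounded signature* of a set is obtained by inserting its items in decreasing order of index. Each insertion adds or multiplies precomputed approximations of that item's entries and rounds the result. A precision of $\gamma/(100n)$ keeps the total error below $\gamma/4$. The new rounded signature depends only on the old one and on the inserted item. There are constantly many entries, each of size $O(n(1+\theta_{\max}))$, so there are polynomially many rounded signatures.

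Put $\bar r_0=d$, $\bar r_{n+1}=0$ and $[l]=\{1,\dots,l\}$. For $S\subseteq\{j+1,\dots,n\}$ define

$$
V_j(S)=\sum_{i\in S}(r_i-\bar r_i)\mathbb EW_i-\sum_{l=j}^n(\bar r_l-\bar r_{l+1})\,\mathbb E\psi(W(S\cup[l])).
$$

Then $V_0$ and $LB$ differ by a constant.

> **Algorithm 5.1**
>
> 1. For each grid probe, carry out steps 2 to 4.
> 2. Set $\mathcal L_n\leftarrow\{\emptyset\}$.
> 3. For $j=n,\dots,1$, form the sets $S$ and $S\cup\{j\}$ for all $S\in\mathcal L_j$. For each rounded signature that occurs, keep one set with the largest value of $V_{j-1}$. The sets kept form $\mathcal L_{j-1}$.
> 4. Record every $S\in\mathcal L_0$ with $\mathbb P\{W(S)>c\}\le1-p$. If constraint (1) is absent, record all of $\mathcal L_0$.
> 5. Return a recorded set with the largest value of $V_0$.

*Proof of Theorem 2.1.* By Property 2, all scores and tests can be computed exactly, and the running time is polynomial. By (2), every recorded set is feasible. It remains to exhibit a recorded set with a large value of $LB$.

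Let $A$ maximize $U$ among the feasible sets. Take $T$ and the probe from Proposition 4.4, and append the frequencies of Lemma 4.2(i). Consider the run for the nearest grid probe. Sets with equal rounded signatures are $\gamma$-close for the exact probe. They remain $\gamma$-close when the same new items are added to both.

Let $T_j=T\setminus[j]$. We show by downward induction on $j\ge1$ that $\mathcal L_j$ contains a set $S_j$ with the rounded signature of $T_j$ and

$$
V_j(S_j)\ge V_j(T_j)-\beta\bar r_j .
$$

This is clear for $j=n$. Given $S_j$, the candidate $S'=S_j\cup(T\cap\{j\})$ has the rounded signature of $T_{j-1}$, and

$$
\begin{aligned}
V_{j-1}(S')-V_{j-1}(T_{j-1})={}&V_j(S_j)-V_j(T_j)\\
&-(\bar r_{j-1}-\bar r_j)\Big(\mathbb E\psi(W(S'\cup[j-1]))-\mathbb E\psi(W(T_{j-1}\cup[j-1]))\Big).
\end{aligned}
$$

For $j\ge2$, the last bracket is at most $2\eta/\delta=\beta$ by Lemma 4.2(i) and (9). The set kept for this signature scores at least as much as $S'$, which completes the induction.

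For $j=1$, the bracket is at most $\eta\Gamma(A)$ by (12). Proposition 4.1 gives $(d-\bar r_1)\eta\Gamma(A)\le\beta r_{\max}$. So $\mathcal L_0$ contains a set $S_0$ that is $\gamma$-close to $T$ and satisfies

$$
LB(S_0)\ge LB(T)-2\beta r_{\max}\ge OPT-(1+5\beta)r_{\max}\ge OPT-(1+\varepsilon)r_{\max}.
$$

If constraint (1) is present, then $\Gamma(A)\le1-p<1/2$ by (4), and (13) shows that $S_0$ is recorded. □

The same method applies to the single-stage problem with arbitrary profits.

**Corollary 5.2.** *Fix $k$ and $\varepsilon$. For independent $k$-similar items with profits $v_i\ge0$, one can find in polynomial time a set that satisfies (1) and whose profit is within $(1+\varepsilon)\,b\max_i(v_i/\mu_i)$ of the largest profit of such a set.*

*Proof.* Run Algorithm 5.1 with $V_j(S)=v(S)$, and apply Proposition 4.4 to an optimal set $A$. The set kept for the signature of $T$ is recorded by (13). Its profit is at least $v(T)\ge v(A)-(1+2\beta)\max_i(v_i/\mu_i)$. □

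## 6 Hardness of a smaller gap

*Proof of Theorem 2.2.* We reduce from Independent Set. Consider a graph with $n$ vertices and with edges numbered $1,\dots,m$, and a target $N$ with $2\le N\le n$. Choose a positive rational $\alpha\le\min\{\varepsilon/3,k-1\}$, and put

$$
Q=3m+1,\qquad \xi=\frac{\alpha}{2Qn},\qquad \lambda=\frac{\alpha(1-p)}{4n(m+1)^n}.
$$

If constraint (1) is absent, omit the factor $1-p$.

For each edge $e$, assign the number $Q+e$ to one endpoint and $Q-e$ to the other. For each vertex $i$, independently, let $Z_i$ take each number $z$ assigned to $i$ with probability $\lambda^z$, and let $Z_i=0$ otherwise. Define

$$
\chi_i=1+\xi Z_i,\qquad r_i=1,\qquad \bar r_i=0,\qquad c=N+(2Q-1)\xi,\qquad d=2n\lambda^{-2Q}.
$$

The instance has polynomial size. Its weights lie in $[1,b]$ with $b=1+\alpha\le k$, and $\xi\sum_iZ_i\le\alpha$.

A set of fewer than $N$ items always fits and has value at most $N-1+\alpha$. A set of more than $N$ items never fits. A set $S$ of exactly $N$ items is overloaded if and only if $Z(S)\ge2Q$, and if $S$ contains an edge, this has probability at least $\lambda^{2Q}$. An overload costs at least $d$, while the total reward is at most $2n$. So sets of more than $N$ items, and sets of $N$ items that contain an edge, have value at most $0$.

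Now let $S$ be an independent set of size $N$. Then $Z(S)\neq2Q$ always: one nonzero term is less than $2Q$, three nonzero terms sum to more than $2Q$, and two terms sum to $2Q$ only if they come from the same edge. The overload probability is therefore at most $(m+1)^n\lambda^{2Q+1}$, so $S$ is feasible. Removing one item repairs any overload at a cost of at most $2d$. Hence

$$
F(S)\ge N-4n(m+1)^n\lambda\ge N-\alpha .
$$

If such a set exists, any decision within $(1-\varepsilon)r_{\max}b$ of the optimum has value at least

$$
N-\alpha-(1-\varepsilon)(1+\alpha)>N-1+\alpha .
$$

It must then be an independent set of size $N$. □

## 7 Conclusion

For independent similar items, we have determined the threshold for the absolute error with which the two-stage stochastic knapsack problem can be solved in polynomial time. Unless P = NP, this threshold is $r_{\max}b$. It is the same with and without a probability constraint, and it is the same for every fixed similarity ratio $k>1$.

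The result is theoretical. The degree of the polynomial depends on $k$ and $\varepsilon$ and is large, so the algorithm is not proposed as a practical replacement for branch-and-bound. Untruncated normal weights are not similar in the strict sense and are not covered. The hardness proof uses finite distributions, and a smaller error may be possible for truncated normal weights.

A natural next question is whether the threshold remains one item for arbitrary independent weights in $[0,b]$. Our construction uses the lower bound on the weights in (15), where it makes the deleted weight strictly larger than the holes it has to cover.
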